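# THE LEAST ERROR OF DENOISING BY SPARSE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal in white Gaussian noise can be estimated by the best $K$-term approximation of the observation in a frame. This paper asks how small the mean-squared error can be made when the frame and $K$ are designed for the source and the noise level. For every stationary ergodic source of finite power $S$, the least error converges, as the dimension grows, to a limit $\Delta$ given by convex programs in which no frame appears. Frames of size linear in the dimension come arbitrarily close to it. If $\mu$ is the Bayes error, then $\Delta\le S\mu/(S-\mu)$, whereas denoising by compression to the noise level gives $2\mu$. Explicit formulas for $\Delta$ are found for three classes of sources. For symmetric non-Gaussian i.i.d. sources stronger than the noise, no bounded redundancy attains $\Delta$.

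## 1. CHOOSING THE FRAME FOR DENOISING

Suppose $x\in\mathbb R^N$ is to be recovered from $y=x+d$, where $d\sim\mathcal N(0,\sigma^2I_N)$. Given a frame $U=\{u_1,\dots,u_M\}$, the sparse approximation estimate $\hat x$ is the linear combination of $K$ frame vectors nearest to $y$. Fletcher and Ramchandran [1] describe the tradeoff that governs this method. A larger frame can represent the signal better, but it also represents the noise better. They bound the second effect, so that it can be weighed against the first for a given family of frames.

An unusual feature of their formulation is that redundancy carries no rate penalty, so its only cost is overfitting. This makes it meaningful to optimize over all frames. What is the least error that sparse approximation can achieve for a given source, and at what redundancy is it reached?

The estimator leaves little room for design. It is an orthogonal projection, with no shrinkage, prior weights or postprocessing. Moreover, every $K$-subset of the frame competes, whether or not the designer intended it.

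The main result, Theorem 2, shows that for stationary ergodic sources in high dimension only two restrictions matter. The estimate must be the gradient of an even convex function of $y$, and it must be orthogonal to its residual on average. The least error of any denoiser with these two properties is approached by frames with $M=O(N)$. The source does not have to be sparse. Theorem 3 shows that, for a large class of i.i.d. sources, the tradeoff has no optimum at finite redundancy.

### 1.1. Related work

The analysis of [1] was developed further in [2]. Bounds on how well a frame can represent noise or a generic vector are given in [3, 4]. Sparse estimators are compared with the Bayes estimator for a fixed unitary dictionary in [5], and dictionaries are trained numerically for a prediction task in [6]. To our knowledge, the least error over all frames has not been determined before.

The closest exact results concern denoising by compression. Donoho's Kolmogorov sampler [7] compresses $y$ to the noise level. It behaves like a draw from the posterior and has twice the Bayes error. Discrete channels are treated in [8, 9], and [8] removes the loss by postprocessing. Upper bounds for projection onto a given codebook are in [10]. Here most of the factor of two is removed by the choice of frame alone, and the part that cannot be removed is identified.

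Several ingredients are borrowed.

- Nearest-point maps and Gaussian posterior means are known to be gradients of convex functions; see [11, 12].
- Certifying a matching by a convex function and its conjugate is the duality of optimal transport [13].
- Monotone projection of a score function is used for a different purpose in [14].
- Lemma 1 adapts devices from hardness reductions and coding: vectors indexed by local assignments [15], shattering inside a large coset [16], and distance amplification [17].

## 2. ERROR ANALYSIS

The signal $x$ is random and independent of $d$, with $\mathbf E\|x\|^2=NS$ and $0<S<\infty$. Put $P=S+\sigma^2$. A frame is a spanning set of $M$ vectors in $\mathbb R^N$, and $1\le K\le N$. As in [1], the estimate is $\hat x=\Pi y$, where $\Pi$ maximizes $\|\Pi y\|$ among the orthogonal projections onto spans of $K$ frame vectors. Two distinct projections tie with probability zero. Define
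$$D_N(\rho)=\inf\Big\{\tfrac1N\mathbf E\|x-\hat x\|^2:\ M\le\rho N,\ 1\le K\le N\Big\},\qquad 1\le\rho\le\infty .$$

For random vectors write $(f,g)=\frac1N\mathbf E\langle f,g\rangle$ and $|f|^2=(f,f)$. Let $m=\mathbf E[x\mid y]$, and let $\mu_N=|x-m|^2$ be the Bayes error. Then
$$(m,y)=S,\qquad |m|^2=S-\mu_N,\qquad |y|^2=P. \tag{1}$$
Comparison with the estimate $(S/P)y$ gives $\mu_N\le S\sigma^2/P\le P/4$.

Put $w=2x-y$. Since $\|\hat x\|^2=\langle\hat x,y\rangle$, the error is an affine function of the estimate:
$$\|x-\hat x\|^2=\|x\|^2-\langle\hat x,w\rangle. \tag{2}$$

Let $\mathcal G_N$ be the set of even convex functions on $\mathbb R^N$ of at most quadratic growth. Their gradients exist almost everywhere and grow at most linearly. Let $\mathcal C_N$ be the $L^2$ closure of $\{\nabla G(y):G\in\mathcal G_N\}$. This is a closed convex cone, and $Q$ denotes the projection onto it. Define
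$$\Delta_N=S-\sup\big\{(\eta,w):\ \eta\in\mathcal C_N,\ |\eta|^2\le(\eta,y)\big\}. \tag{3}$$
The point $\eta=y/2$ is strictly feasible, so the supremum is unchanged if only actual gradients are allowed. The choices $\eta=0$ and $\eta=y$ give $\Delta_N\le\min(S,\sigma^2)$. Finally, set
$$\phi(\mu)=\frac P2\Big(1-\sqrt{1-4\mu/P}\Big).$$

The first theorem is a lower bound that holds in every dimension.

**Theorem 1.** *For every signal distribution with $0<S<\infty$,*
$$D_N(\infty)\ \ge\ \Delta_N\ \ge\ \phi(\mu_N).$$
*Moreover,*
$$\Delta_N=S-\inf_{s<1/2}\frac{|Q(m-sy)|^2}{1-2s}, \tag{4}$$
*and the infimum is attained if $\Delta_N<S$.*

*Proof.* Almost surely $\hat x=\nabla G(y)$, where $G(y)=\frac12\max_\Pi\|\Pi y\|^2$ belongs to $\mathcal G_N$. So $\hat x$ is feasible in (3), and (2) gives the first inequality.

For a function $\eta$ of $y$ we have $(\eta,w)=(\eta,2m-y)$. With multiplier $\lambda=1-2s$ and $v=m-sy$, the Lagrangian of (3) is therefore $2(\eta,v)-\lambda|\eta|^2$. The projection $Qv$ is the unique element of $\mathcal C_N$ such that $(v-Qv,Qv)=0$ and $(v-Qv,\eta)\le0$ for all $\eta\in\mathcal C_N$. Hence, for $\lambda>0$ and $\eta\in\mathcal C_N$,
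$$2(\eta,v)-\lambda|\eta|^2\ \le\ \frac{|Qv|^2}{\lambda}-\lambda\Big|\eta-\frac{Qv}\lambda\Big|^2, \tag{5}$$
with equality at $\eta=Qv/\lambda$.

By strict feasibility, Lagrange duality holds with an optimal multiplier $\lambda\ge0$. If it is positive, (4) follows from (5). If it is zero, then $(\eta,w)$ is bounded above on the cone, so $\Delta_N=S$ and $Q(m-y/2)=0$. As $Q$ is nonexpansive, the fraction in (4) is then at most $(1-2s)P/4$, and (4) holds again.

Finally, $|Qv|\le|v|$ and (1) give $\Delta_N\ge(\mu_N-s^2P)/(1-2s)$ for every $s<1/2$. Take $s=\phi(\mu_N)/P$, which solves $Ps(1-s)=\mu_N$. The right side is then $Ps=\phi(\mu_N)$. If $\mu_N=P/4$, let $s\uparrow1/2$ instead. ∎

One observation will be needed twice. Let $\tilde x=\pm x$ with an independent fair sign, and let $\tilde m$ and $\tilde\mu_N$ be its posterior mean and Bayes error. Gradients of even functions are odd, so $x$ and $\tilde x$ have the same $\Delta_N$. Also,
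$$\tilde m=\nabla\psi,\qquad \psi(z)=\sigma^2\log\mathbf E\exp\frac{\langle\tilde x,z\rangle-\|\tilde x\|^2/2}{\sigma^2}. \tag{6}$$
The function $\psi$ is even, convex and at most $\|z\|^2/2$, so it belongs to $\mathcal G_N$.

Now let $x$ consist of $N$ consecutive samples of a stationary source. The sequence $N\mu_N$ is subadditive, so $\mu=\lim\mu_N$ exists. The second theorem says that the bound $\Delta_N$ is asymptotically exact.

**Theorem 2.** *Let the source be stationary and ergodic with $0<S<\infty$. Then $\Delta=\lim\Delta_N$ exists, and $D_N(\infty)\to\Delta$.*

*More precisely, for each $\epsilon>0$ there is a finite $\rho$ such that, for all large $N$, some frame with $M\le\rho N$ and some $K\le\epsilon N$ give error at most $\Delta+\epsilon$. The limit satisfies*
$$\phi(\mu)\ \le\ \Delta\ \le\ \frac{S\mu}{S-\mu}. \tag{7}$$

Some comments follow.

- For $\mu>0$, the upper bound reads $S/\Delta\ge S/\mu-1$. Sparse approximation costs at most one unit of output signal-to-noise ratio. If the Bayes estimator reaches 10 dB, the loss is under 0.5 dB, compared with 3 dB for a posterior sample.
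- Some loss is unavoidable, because $\phi(\mu)>\mu$ whenever $\mu>0$.
- The frames in the proof depend on the source and on $\sigma$. They are badly conditioned, and $\rho$ grows very quickly as $\epsilon\to0$. The theorem identifies a limit and does not propose a practical design.

The third theorem shows that $\rho$ has to grow.

**Theorem 3.** *Let the entries of $x$ be i.i.d., symmetric and non-Gaussian, with $0<S<\infty$. Assume $\Delta<S$, which holds whenever $S>\sigma^2$. There are $c,C>0$, depending only on the source and $\sigma$, such that*
$$D_N(\rho)\ \ge\ \Delta+c\rho^{-C}\qquad\text{for all }N\text{ and all }1\le\rho<\infty .$$

For these sources, all frames of a given redundancy are beaten in high dimension, by a fixed margin, by frames of a larger constant redundancy. This is consistent with the warning in [1] that a very large frame may remove no noise: the additional vectors must be placed with care. We do not determine the true rate of convergence in $\rho$.

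## 3. ANALYSIS OF THE LIMIT

We evaluate $\Delta$ for three classes of stationary ergodic sources.

### 3.1. Sources with a white Gaussian component

Suppose $x=x^0+z$, where $z$ is white Gaussian with variance $\nu$ and independent of $x^0$. If $\nu S\ge\sigma^4$, then
$$\Delta=\phi(\mu). \tag{8}$$

To see this, work with the symmetrized source. Its posterior mean is $\tilde m=\kappa y+(1-\kappa)m^0$, where $\kappa=\nu/(\nu+\sigma^2)$ and $m^0$ is the posterior mean of $\pm x^0$ in noise of variance $\nu+\sigma^2$. By (6), $m^0\in\mathcal C_N$.

Put $s=\phi(\tilde\mu_N)/P$. Theorem 1 and the hypothesis give $s\le\Delta_N/P\le\sigma^2/P\le\kappa$. If $s<1/2$, it follows that
$$\eta=\frac{\tilde m-sy}{1-2s}\in\mathcal C_N .$$
By (1), $|\eta|^2=(\eta,y)=(S-Ps)/(1-2s)$ and $(\eta,w)=S-Ps$. Thus $\Delta_N\le Ps$. If $s=1/2$, the same bound follows from $\Delta_N\le\min(S,\sigma^2)$. So $\Delta_N=\phi(\tilde\mu_N)$, and Section 4.4 shows that $\tilde\mu_N\to\mu$.

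For example, take a Gaussian source whose spectrum is $91\sigma^2$ on one tenth of the band and $\sigma^2$ elsewhere. Then $S=10\sigma^2$, and we may take $\nu=\sigma^2$.

| Estimator | Error divided by $\sigma^2$ |
|---|---|
| Posterior sample | 1.098 |
| Projection onto the best fixed subspace | 1 |
| Sparse approximation, optimized over frames | 0.579 |
| Wiener filter | 0.549 |

The second row holds because the signal covariance is at least $\sigma^2I$. No fixed subspace denoises this source at all, yet sparse approximation nearly matches the Wiener filter.

### 3.2. Symmetric i.i.d. sources

Let $m$ now denote the scalar posterior mean. Let $u_s$ be the nondecreasing function nearest to $v_s(t)=m(t)-st$ in $L^2$ of the law of $y_1$. Then, for every $N$,
$$\Delta=\Delta_N=S-\inf_{s<1/2}\frac{\mathbf E\,u_s(y_1)^2}{1-2s}. \tag{9}$$

By (4), it suffices to check that $Q(m-sy)=(u_s(y_i))_{i\le N}$. By symmetry and uniqueness, $u_s$ is odd. Approximating it by its truncations shows that this vector lies in $\mathcal C_N$. It is orthogonal to the remainder $((v_s-u_s)(y_i))_i$.

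For $G\in\mathcal G_N$, independence makes $t\mapsto\mathbf E[\partial_iG(y)\mid y_i=t]$ nondecreasing. Hence $\mathbf E[\partial_iG(y)\,(v_s-u_s)(y_i)]\le0$. These are the conditions that characterize $Q$.

### 3.3. Gaussian sources

For a centered Gaussian source with bounded spectral density $f$, normalized by $S=\frac1{2\pi}\int_{-\pi}^\pi f$,
$$\Delta=S-\inf_{s<1/2}\ \frac1{2\pi(1-2s)}\int_{-\pi}^{\pi}\frac{\big(f-s(f+\sigma^2)\big)_+^2}{f+\sigma^2}. \tag{10}$$

In an eigenbasis of the covariance, the $y_i$ are independent and $m_i=W_iy_i$, where the $W_i$ are the Wiener gains. As above, $\mathbf E[y_i\,\partial_iG(y)]\ge0$ for $G\in\mathcal G_N$. So $Q(m-sy)$ has coordinates $(W_i-s)_+y_i$.

By Szegő's theorem, the empirical law of the covariance eigenvalues converges to the law of $f$ at a uniform frequency. Thus the function minimized in (4) converges pointwise to the one in (10). These are Lagrange dual functions, hence convex in $1-2s$, so the convergence is locally uniform.

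If $f>\sigma^2$ on a set of positive measure, the limit function tends to infinity as $s\uparrow1/2$ and as $s\to-\infty$, so the infima converge. Otherwise all the infima are zero. This proves (10).

## 4. PROOF OF THEOREM 2

Fix $n$ and $G\in\mathcal G_n$ such that $\eta=\nabla G(y)$ is feasible for (3) in dimension $n$. Put $V=(\eta,w)$. We show that, for each $\epsilon>0$, frames as in the theorem achieve error at most $S-V+\epsilon$ for all large $N$. Taking the supremum over $n$ and $G$ and using Theorem 1 then gives, for each $\epsilon$, a suitable $\rho$ and all large $N$,
$$\inf_n\Delta_n\le\Delta_N\le D_N(\infty)\le D_N(\rho)\le\inf_n\Delta_n+\epsilon .$$
This proves everything except (7), which is treated in Section 4.4.

If $V\le0$, use the standard basis with $K=1$. Then $\mathbf E\|\hat x\|^2=\mathbf E\max_iy_i^2=o(N)$, and the error tends to $S$. So assume $V>0$.

We first convert $G$ into a finite codebook of directions. We then build a frame whose $K$-term spans offer only those directions, apart from a small fraction of the coordinates.

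### 4.1. The codebook

In dimension $n$, define $g(\tau)=\frac1n\mathbf E\,G(y-\tau w)$. Since $G$ is almost surely differentiable at $y$, dominated convergence gives
$$V_\tau:=\frac{g(0)-g(\tau)}\tau\to V\qquad(\tau\downarrow0).$$
Fix $\tau>0$ with $V_\tau>\max(0,V-\epsilon/2)$.

For $\ell\ge n$, define an even convex function on $\mathbb R^\ell$ by
$$F(z)=\frac1n\sum_{i=0}^{\ell-n}G(z_{i+1},\dots,z_{i+n}).$$
Apart from at most $2n$ boundary coordinates, whose second moments are bounded, the coordinates of $\nabla F(y)$ agree with the stationary process
$$\xi_j=\frac1n\sum_{k=1}^n\partial_kG(y_{j-k+1},\dots,y_{j-k+n}).$$
Put $a=\mathbf E\,\xi_0y_0=(\eta,y)$ and $\omega=\mathbf E\,\xi_0^2$. Jensen's inequality gives $\omega\le|\eta|^2\le a$. Also $\mathbf E\,\xi_0w_0=V>0$. Therefore
$$0<\omega\le a. \tag{11}$$

The pair $(x,d)$ is ergodic, because $d$ is i.i.d. and independent of the ergodic source. As $\ell\to\infty$, the ergodic theorem gives the $L^1$ limits
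$$\frac{F(y)}\ell\to g(0),\quad \frac{F(y-\tau w)}\ell\to g(\tau),\quad \frac{\langle\nabla F(y),y\rangle}\ell\to a,\quad \frac{\|\nabla F(y)\|^2}\ell\to\omega. \tag{12}$$

Let $F^*$ be the convex conjugate of $F$. It is even, and $F^*(\nabla F(y))=\langle\nabla F(y),y\rangle-F(y)$. By (12), we can choose $\delta_\ell\downarrow0$ so slowly that, with probability tending to one, $\nabla F(y)$ lies in
$$\Theta_\ell=\big\{\theta\in\mathbb R^\ell:\ \omega-\delta_\ell\le\|\theta\|^2/\ell\le\omega+\delta_\ell,\ \ F^*(\theta)/\ell\le a-g(0)+\delta_\ell\big\}. \tag{13}$$

Let $\mathcal A\subset\Theta_\ell$ be a finite $\delta_\ell\sqrt\ell$-net of this bounded set. Then
$$\mathbf E\Big(a-\frac1\ell\max_{\theta\in\mathcal A}\langle\theta,y\rangle\Big)_+\to0. \tag{14}$$
Indeed, when $\nabla F(y)\in\Theta_\ell$, the maximum is at least $\langle\nabla F(y),y\rangle-\delta_\ell\sqrt\ell\,\|y\|$. Its absolute value is always $O(\sqrt\ell\,\|y\|)$, so the complementary event contributes $o(1)$ by the Cauchy–Schwarz inequality.

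### 4.2. The frame

We would like to project onto the best of the lines $\mathbb R\theta$, $\theta\in\mathcal A^B$, where $B$ is the number of blocks. Listing these lines takes exponentially many vectors. Giving each block its own copy of $\mathcal A$ does not solve the problem, since the approximation could spend several vectors on some blocks and none on others. The following lemma enforces one codeword per block.

**Lemma 1.** *Let $\mathcal A\subset\mathbb R^\ell$ be finite and nonempty. There is a constant $R$, depending only on $|\mathcal A|$, with the following property. For every $B$ larger than an absolute constant, and $K=32B$, there are an integer $M$ with $K\le M\le RK$ and linear maps $A:\mathbb R^M\to\mathbb R^K$ and $L:\mathbb R^M\to\mathbb R^{\ell B}$ such that:*

*(i) if $\beta$ has at most $K$ nonzero entries and $A\beta=0$, then $L\beta$ is a real multiple of an element of $\mathcal A^B$;*

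*(ii) every element of $\mathcal A^B$ equals $L\beta$ for such a $\beta$.*

*Proof.* We begin with three combinatorial objects.

First, Gallager's theorem on low-density codes [18, Ch. 2], with column weight 3 and row weight 32, gives an absolute constant $\gamma>0$ with the following property. For all large $B$ there is a $3B\times K$ zero-one matrix $H$, with 32 ones per row, such that every nonzero binary solution of $Hz=0\pmod 2$ has at least $\gamma K$ nonzero entries.

The same bound holds for nonzero real solutions of $Hz=0$. A real dependence among some columns yields an integer dependence among them with coprime coefficients, which stays nonzero modulo 2.

Second, over the integers $Hz$ takes at most $33^{3B}<2^{16B}$ values on $\{0,1\}^K$. So some value $\chi$ has at least $2^{16B}$ preimages. The Sauer–Shelah lemma [19] states that a subset of $\{0,1\}^K$ with more than $\sum_{i<B}\binom Ki$ elements realizes every pattern on some set of $B$ coordinates. That sum is at most $(32e)^B<2^{16B}$. Hence there is a set $I$ of $B$ coordinates such that every zero-one pattern on $I$ extends to some $z\in\{0,1\}^K$ with $Hz=\chi$.

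Third, there are sets $\Gamma_1,\dots,\Gamma_K\subset\{1,\dots,K\}$ of bounded size, with $b\in\Gamma_b$, such that every set of at least $\gamma K$ coordinates meets more than $K/2$ of them. To obtain them, form $\Gamma_b$ by adding $k$ independent uniform elements to $\{b\}$. The probability of failure is at most $4^K(1-\gamma)^{kK/2}$, which is below one for a large constant $k$.

A *pattern at $b$* is a zero-one array $\zeta$ with rows indexed by $\Gamma_b$ and columns indexed by $\mathcal A$. When $b\in I$, we also require row $b$ to contain exactly one 1. Index the coordinates of $\mathbb R^M$ by the pairs $(b,\zeta)$, so that $K\le M\le2^{(k+1)|\mathcal A|}K$. For $\beta\in\mathbb R^M$ put
$$t_b=\sum_\zeta\beta_{b,\zeta},\qquad Y_b=\sum_\zeta\beta_{b,\zeta}\,\zeta,\qquad L\beta=\Big(\sum_{\theta\in\mathcal A}Y_b[b,\theta]\,\theta\Big)_{b\in I}.$$
Let $\mathcal N$ be the subspace of those $\beta$ for which there are $t\in\mathbb R$ and $Z\in\mathbb R^{K\times\mathcal A}$ satisfying three conditions:

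- $t_b=t$ for every $b$;
- $Y_b$ is the restriction of $Z$ to the rows $\Gamma_b$, for every $b$;
- every column $z$ of $Z$ satisfies $Hz=t\chi$.

Let $A$ be the quotient map by $\mathcal N$, followed by a generic linear map into $\mathbb R^K$. Such a map is injective on each of finitely many given subspaces of dimension at most $K$. So, for $K$-sparse $\beta$, we have $A\beta=0$ exactly when $\beta\in\mathcal N$.

To prove (i), let $\beta\in\mathcal N$ be $K$-sparse. If $t\ne0$, each of the $K$ positions $b$ carries a nonzero coefficient. Each therefore carries exactly one, equal to $t$, and $L\beta\in t\mathcal A^B$. If $t=0$ and $Z=0$, then $L\beta=0$.

The remaining case, $t=0$ and $Z\ne0$, is impossible. Some column of $Z$ would have at least $\gamma K$ nonzero entries, so $Y_b\ne0$ at more than $K/2$ positions. At each of them the coefficients sum to zero, so at least two are nonzero. The total would exceed $K$.

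To prove (ii), take $(\theta_b)_{b\in I}\in\mathcal A^B$. For each $\theta\in\mathcal A$, choose a zero-one column $z$ with $Hz=\chi$ whose restriction to $I$ is the indicator of $\{b:\theta_b=\theta\}$. These columns form $Z$. At each position $b$, put coefficient 1 on the restriction of $Z$ to $\Gamma_b$. The resulting $\beta$ lies in $\mathcal N$, is $K$-sparse, and has $L\beta=(\theta_b)_{b\in I}$. ∎

Given $N$, apply the lemma with $B=\lfloor N/(\ell+64)\rfloor$. If necessary, append zero columns to $A$ and $L$ so that $M\ge N$. This preserves (i) and (ii). We then have
$$M\le\max(1,R)\,N,\qquad K\le 32N/\ell .$$
Let $A_1$ be a $K\times M$ matrix in which every $K$ columns are independent.

Split $\mathbb R^N=\mathbb R^{N'}\oplus\mathbb R^{N''}$, where the second summand consists of the last $N''=\ell B$ coordinates. Since $N'\ge2K$, we may regard $\mathbb R^K\oplus\mathbb R^K$ as a subspace of $\mathbb R^{N'}$. For $r>0$ define
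$$u_j=(Ae_j,\ r^2A_1e_j\,;\ rLe_j),\qquad j=1,\dots,M .$$
Every $K$ of these vectors are independent.

Fix a $K$-set $T$, and put $\mathcal V_0=\mathbb R^T$, $\mathcal V_1=\mathcal V_0\cap\ker A$ and $\mathcal V_2=\mathcal V_1\cap\ker L$. Choose a basis of $\mathcal V_0$ adapted to this chain. Map it by $\beta\mapsto\sum\beta_ju_j$, and divide the images at the three levels by $1$, $r$ and $r^2$, respectively. As $r\to0$, the resulting vectors converge to independent vectors. Hence
$$\operatorname{span}\{u_j:j\in T\}\ \longrightarrow\ (A\mathcal V_0\oplus A_1\mathcal V_2)\oplus L\mathcal V_1. \tag{15}$$

The first summand lies in $\mathbb R^{N'}$. By (i), the subspace $L\mathcal V_1$ is contained in finitely many lines. It is therefore $\{0\}$ or $\mathbb R\theta$ with $\theta\in\mathcal A^B$. By (ii), every such line occurs for some $T$.

The mean-squared error is continuous in the finite list of competing projections. Indeed, distinct limiting projections almost surely do not tie, and $\|\hat x\|\le\|y\|$ permits dominated convergence. So, for small $r$, the error of $\{u_j\}$ is as close as we wish to the error obtained from the limit subspaces (15).

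A further arbitrarily small perturbation makes the $M\ge N$ vectors span $\mathbb R^N$. It moves the $K$-term spans continuously, because every $K$ of the vectors are independent. It thus suffices to bound the error for the limit subspaces.

### 4.3. The error

Let $\ell\to\infty$, with $N$ depending on $\ell$ in any way such that $B\ge\ell$. Write $o_P(1)$ for a quantity that tends to zero in probability, and use primes for the two parts of a vector. Since $N'/N\to0$, both $\|y'\|^2/N$ and $\|w'\|^2/N$ are $o_P(1)$.

Let $\bar F$ be the sum of $F$ over the $B$ blocks of $\mathbb R^{N''}$. By stationarity and the triangle inequality in $L^1$, (12) and (14) give
$$\frac{\bar F(y''-\tau w'')}{N''}=g(\tau)+o_P(1),\qquad \max_{\theta\in\mathcal A^B}\frac{\langle\theta,y''\rangle}{N''}\ge a-o_P(1). \tag{16}$$
By (13), uniformly over $\theta\in\pm\mathcal A^B$,
$$\frac{\|\theta\|^2}{N''}=\omega+o(1),\qquad \frac{\bar F^*(\theta)}{N''}\le a-g(0)+o(1). \tag{17}$$

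Let $\hat x$ be the projection of $y$ onto the best limit subspace. Every line $\mathbb R\theta$ is available, and $\|\hat x'\|\le\|y'\|$. Thus
$$\|\hat x''\|^2\ \ge\ \max_{\theta\in\mathcal A^B}\frac{\langle\theta,y''\rangle^2}{\|\theta\|^2}-\|y'\|^2\ \ge\ N''\Big(\frac{a^2}\omega-o_P(1)\Big).$$
With probability tending to one, there is therefore a $\theta\in\pm\mathcal A^B$ with
$$\hat x''=\frac{\langle\theta,y''\rangle}{\|\theta\|^2}\,\theta,\qquad \langle\theta,y''\rangle=\|\theta\|\,\|\hat x''\|\ge N''(a-o_P(1)). \tag{18}$$

Fenchel's inequality, together with (16) and (17), gives
$$\langle\theta,y''\rangle-\tau\langle\theta,w''\rangle\le\bar F(y''-\tau w'')+\bar F^*(\theta)\le N''\big(g(\tau)+a-g(0)+o_P(1)\big).$$
Combining this with (18) yields $\langle\theta,w''\rangle\ge N''(V_\tau-o_P(1))$.

The coefficient of $\theta$ in (18) is at least $a/\omega-o_P(1)$, and $a/\omega\ge1$ by (11). Since $V_\tau>0$ and $|\langle\hat x',w'\rangle|\le\|y'\|\|w'\|$, we obtain
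$$\langle\hat x,w\rangle/N\ge V_\tau-o_P(1).$$

The left side is uniformly integrable. Its absolute value is at most $\|y\|\|w\|/N\le(\|x\|^2+\|d\|^2)/N$, which is an average of identically distributed integrable variables. By (2), the upper limit of the error is at most $S-V_\tau$.

This holds for every choice of $N$ with $B\ge\ell$. Hence some fixed $\ell\ge32/\epsilon$ gives error at most $S-V_\tau+\epsilon/4$ for all large $N$. Allowing another $\epsilon/4$ for the passage to an actual frame gives error at most $S-V+\epsilon$, as required.

### 4.4. The bounds (7)

The lower bound follows from Theorem 1.

For the upper bound, work with the symmetrized source and take $\eta=S\tilde m/(S-\tilde\mu_N)$. By (6), $\eta\in\mathcal C_N$. By (1), $|\eta|^2=(\eta,y)$ and $(\eta,w)=S(S-2\tilde\mu_N)/(S-\tilde\mu_N)$. Hence
$$\Delta_N\le\frac{S\tilde\mu_N}{S-\tilde\mu_N}.$$

It remains to show that $\tilde\mu_N\to\mu$. Revealing the sign can only help, so $\tilde\mu_N\ge\mu_N$. Equality holds if the law of the source is symmetric.

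Otherwise, since Gaussian convolution is injective, some finite block of $y$ has an asymmetric law. Some bounded odd function of that block then has positive mean. By ergodicity, the sign of its time average recovers the random sign with probability tending to one.

Apply the posterior mean corresponding to the estimated sign, and project the result onto the ball of radius $\sqrt{2SN}$. When the sign is correct and $\|x\|^2\le2SN$, the squared error is at most $\|x-m\|^2$. The complementary event has vanishing probability. On it, the normalized error is at most the uniformly integrable quantity $2\|x\|^2/N+4S$. Thus $\tilde\mu_N\le\mu_N+o(1)$. ∎

## 5. PROOF OF THEOREM 3

A nearly optimal estimate must be close to one particular nonlinear function of $y$. We show that too few projections are available to follow that function closely.

Let $s$ attain the infimum in (9). Put $\lambda=1-2s$, $v=v_s$, $u=u_s$ and $\eta=u/\lambda$, with scalar functions applied coordinatewise. Every sparse approximation satisfies $\hat x\in\mathcal C_N$ and $|\hat x|^2=(\hat x,y)$. So (2) and (5) give
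$$\tfrac1N\mathbf E\|x-\hat x\|^2\ \ge\ \Delta+\lambda\,|\hat x-\eta(y)|^2. \tag{19}$$

We first show that $\{u=v\}$ has positive Lebesgue measure. Since $\Delta<S$, the odd function $u$ is not constant. The projection conditions for $u$ give
$$\mathbf E(v-u)(y_1)=0,\qquad \mathbf E\,[(v-u)u](y_1)=0,\qquad \Psi(t):=\mathbf E\big[(v-u)(y_1)\mathbf 1_{y_1>t}\big]\le0 .$$
For $\inf u<z<\sup u$, let $t_z$ be the endpoint of the half-line $\{u>z\}$. Writing $u$ as an integral of indicators of its level sets, the first two conditions give $\int\Psi(t_z)\,dz=0$. So $\Psi(t_z)=0$ for almost every such $z$.

At these points $\Psi$ has a maximum. The density of $y_1$ is positive and continuous, so the one-sided derivatives of $\Psi$ give $u(t_z+)\le v(t_z)\le u(t_z-)$. Monotonicity then forces $u(t_z)=v(t_z)=z$. Thus $v$ maps $\{u=v\}$ onto a set containing almost all of an interval. Since $v$ is locally Lipschitz, $\{u=v\}$ is not a null set.

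Next, $m(t)=t+\sigma^2(\log p_y)'(t)$, where $p_y$ is the density of $y_1$. This function is real analytic, and it is not affine because the source is not Gaussian. So $v'/\lambda$ takes the values 0 and 1 only on a discrete set.

Choose a density point $t_0$ of $\{u=v\}$ at which $h=v'(t_0)/\lambda\notin\{0,1\}$. Put $\kappa=\frac12\min(|h|,|1-h|)$. Let $E$ be the intersection of $\{u=v\}$ with an interval around $t_0$ on which $|v'/\lambda-h|\le\kappa$. Then $p=\Pr(y_1\in E)>0$.

Suppose two vectors $z,z'$ differ only in coordinates where both have entries in $E$. For any orthogonal projection $\Pi$,
$$\|(\eta(z)-\Pi z)-(\eta(z')-\Pi z')\|\ \ge\ \|(hI-\Pi)(z-z')\|-\kappa\|z-z'\|\ \ge\ \kappa\|z-z'\|, \tag{20}$$
because the eigenvalues of $hI-\Pi$ lie in $\{h,h-1\}$.

A frame with $M\le\rho N$ gives at most $(e\rho)^N$ projections. Concatenate independent copies of the estimation problem, with total dimension $n$. This leaves $|\hat x-\eta(y)|^2$ unchanged. The concatenated estimate equals $\Pi y$ for one of at most $(e\rho)^n$ projections $\Pi$.

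Condition on the set $T=\{i:y_i\in E\}$ and on the coordinates outside $T$. Suppose $k=|T|\ge pn/2$. The conditional density of $y_T$ is at most $(2\pi\sigma^2p^2)^{-k/2}$.

Fix $\Pi$ and $\delta>0$. By (20), the values of $y_T$ for which $\|\eta(y)-\Pi y\|^2\le\delta n$ lie in a ball of radius $2\sqrt{\delta n}/\kappa$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi e r^2/k)^{k/2}$. The conditional probability of these values is therefore at most
$$(C_1\delta)^{k/2},\qquad C_1=\frac{8e}{\kappa^2\sigma^2p^3}.$$

Take $\delta=(e^2\rho)^{-4/p}/C_1$. A union bound over the projections gives
$$\Pr\big(\|\hat x-\eta(y)\|^2\le\delta n\big)\ \le\ (e\rho)^n(e^2\rho)^{-n}+\Pr(|T|<pn/2).$$
The right side tends to zero as the number of copies grows. Hence $|\hat x-\eta(y)|^2\ge\delta$. Substituting in (19) proves the theorem with $C=4/p$ and $c=\lambda e^{-8/p}/C_1$. ∎
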